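# Plug-and-play ISTA with kernel denoisers can converge to an exponentially unstable limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plug-and-play (PnP) method, a denoiser takes the place of the proximal step of a reconstruction algorithm. For nonlocal means (NLM) with frozen weights, PnP-ISTA is a linear recursion, and Gavaskar and Chaudhury proved its convergence for small step sizes by bounding a spectral radius. Later work has tried to extend this to all step sizes below 2. We show that convergence in this larger range does not imply stability. Fix a patch size, a compact range of step sizes in $(0,2)$, and a blur from a class that includes all uniform blurs of width at least three. We construct $L\times L$ guide images for which the spectral radius stays below a constant less than 1, while the limit amplifies measurement noise by $e^{cL}$. The search window must be large and the bandwidth small, but neither depends on $L$. For $4\times$ superresolution by block averaging, single-pixel patches and a $21\times21$ window suffice. The order $e^{\Theta(L)}$ is the largest possible among iterations whose convergence survives small local perturbations. We also show that, in these settings, no local test on the guide characterizes convergence.

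## I. Introduction

Deblurring and superresolution ask for an image $x$ given noisy measurements $y\approx Ax$. A standard solver is ISTA, which alternates a gradient step on $\frac12\|Ax-y\|_2^2$ with the proximal map of a regularizer. PnP methods [2], [3] use a denoiser in place of this map. A kernel denoiser such as NLM [4] becomes a row-stochastic matrix $W$ once its weights are computed from a guide image and frozen. This matrix is usually not symmetric, so the usual convex theory does not apply.

Gavaskar and Chaudhury [1] got around this by studying the spectral radius of the iteration matrix instead of its norm. Using Gershgorin disks, they proved convergence for small step sizes under a condition on each row. They observed convergence for step sizes up to 2, and asked for step-size bounds beyond inpainting.

The range $(0,2)$ has since been established for symmetric denoisers and for inpainting [7], [9], and for a rescaled algorithm [5], [6], [8]. For the original algorithm, Sinha *et al.* [8] reported having neither a proof nor a counterexample. Banerjee and Chaudhury [9] removed the row condition for small step sizes and conjectured that the whole range $(0,2)$ works for deblurring. The earlier negative results are a $2\times2$ divergent example for PnP-ADMM with a sign-changing $A$ [6], and the failure of contractivity in two particular norms [7], [8]. Stability under noise has been studied for linear denoisers that are proximal maps [10], [11].

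Thus the work on the original algorithm aims at a spectral radius below 1. We ask how much this would achieve:

(i) If PnP-ISTA converges at a rate independent of the image size, is its limit stable under measurement noise?

(ii) If not, how large can the amplification be?

(iii) Can a row condition like that of [1] be refined until it is necessary and sufficient?

**Contributions.** For suitable NLM parameters and specially constructed guides, we obtain the following answers.

(i) The limit can amplify noise exponentially in the side length of the image. We prove this for a class of blurs, with any patch size, a large window and a small bandwidth (Theorem 2). We also prove it for a small explicit superresolution example (Theorem 3). The examples satisfy all the assumptions of [1].

(ii) This order is optimal when convergence is robust to local perturbations (Theorem 5).

(iii) In the same settings, a divergent guide can agree with some convergent guide on each strip covering a quarter of the image (Corollary 4).

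Exponentially large inverses are familiar for nonnormal Toeplitz matrices [12], and the exponential change of norm that we use is the "imaginary gauge" of Hatano and Nelson [13]. What is new, to our knowledge, is that row normalization produces this effect from a symmetric NLM kernel and an ordinary blur.

**Organization.** We fix the setting in §II, state the results in §III, and discuss them in §IV. We conclude in §V. The proofs are in §VI.

## II. Problem statement

Images have $L\times L$ pixels and periodic boundaries. Distances between pixels are measured in the maximum metric. For a guide $u$, let $u_{[i]}$ be the $(2p+1)\times(2p+1)$ patch centered at pixel $i$. The NLM denoiser is $W=D^{-1}K$, where $D$ holds the row sums of
$$K_{ij}=\Lambda(i_1-j_1)\,\Lambda(i_2-j_2)\exp\big(-\|u_{[i]}-u_{[j]}\|_2^2/\beta^2\big).$$
Here $\beta$ is the bandwidth and $\Lambda(k)=0$ for $|k|>R$. For $|k|\le R$ we allow the box window $\Lambda(k)=1$, or the hat window $\Lambda(k)=1-|k|/(R+1)$, which makes $K$ positive semidefinite [3]. The window around $i$ is denoted by $\Omega_i$.

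For deblurring, $A$ is convolution with a nonnegative kernel $h$ that has unit sum and support in $[-s,s]^2$. For $4\times$ superresolution, $A$ returns $1/4$ times the sum of each $4\times4$ block. In both cases $B=A^\top A$ is stochastic and $\|B\|_2=1$.

PnP-ISTA with step size $\gamma$ is
$$x_{t+1}=Px_t+Fy,\qquad P=W(I-\gamma B),\qquad F=\gamma WA^\top. \tag{1}$$
If the spectral radius $\varrho(P)$ is less than 1, the iterates converge to $My$, where
$$M=(I-P)^{-1}F.$$
We call $\|M\|_2$ the *noise gain*. For a fixed guide and white noise of unit variance, the expected squared error of the limit is at least $\|M\|_2^2$, whatever the ground truth.

A matrix has *range* $\ell$ if its $(i,j)$ entry vanishes whenever $i$ and $j$ are more than $\ell$ apart. The matrix $P$ has range $\ell=R+2s$ for deblurring and $\ell=R+3$ for superresolution.

Finally, put $Q=WB$. Assumption 2 of [1] requires that $A$ be nonnegative, that $W$ be positive exactly on the windows, and that $\sum_{j\notin\Omega_i}Q_{ij}<\sum_{j\in\Omega_i}Q_{ij}$. The first two requirements hold here. Since $Q$ is stochastic, the third reads $\sum_{j\notin\Omega_i}Q_{ij}<1/2$.

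## III. Instability results

We need the blur to remove some horizontal frequency completely.

**Assumption 1.** *Let $a(z)=\sum_{i,j}h_{ij}z^j$. Let $a_0$ be the monic polynomial whose roots are the zeros of $a$ on the unit circle, with multiplicity, and let $r$ be its degree. Then $r\ge1$ and $a_0(z)\neq z^r+1$.*

A uniform blur of width $w\ge3$ has $a_0=1+z+\dots+z^{w-1}$, so it qualifies. So do horizontal motion blurs of length at least three and the binomial blurs with $a_0=(1+z)^r$, $r\ge2$.

**Theorem 2.** *Let $A$ be a blur satisfying Assumption 1. Fix $p\ge0$, $0<\epsilon<1$, and either window shape. For every sufficiently large $R$, and every sufficiently small $\beta$ (depending on $R$), there exist $\rho<1$, $c>0$, $\eta>0$ and an integer $L_0$ with the following property. For every multiple $L$ of $L_0$, there is a guide $u\in[0,1]^{L\times L}$ such that, for all $\gamma\in[\epsilon,2-\epsilon]$:*

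*(i) $\varrho(P+E)\le\rho$ for every $E$ of range $2\ell$ with $\|E\|_\infty\le\eta$, and in particular $\varrho(P)\le\rho$;*

*(ii) $\|M\|_2\ge e^{cL}$ and $\sup_t\|P^t\|_2\ge e^{cL}$;*

*(iii) $\sum_{j\notin\Omega_i}Q_{ij}\le1/3$ for every $i$.*

It is easy to get a large gain by letting an eigenvalue of $P$ approach 1. Part (i) rules this out: the spectral gap is uniform in $L$, and it does not rely on exact cancellation.

The window in Theorem 2 is far larger than those used in practice. The next result shows that the phenomenon also occurs with a standard window.

**Theorem 3.** *Consider $4\times$ superresolution with $p=0$ and the $21\times21$ box window. For every $0<\epsilon<1$ and every sufficiently small $\beta$, the conclusions of Theorem 2 hold.*

The same constructions show that convergence is not a local property of the guide.

**Corollary 4.** *In the setting of Theorem 2 or 3, fix $\gamma\in[\epsilon,2-\epsilon]$. For all large multiples $L$ of $L_0$, there is a guide with $\varrho(P)>1$ that agrees, on any given $L/4$ consecutive columns, with some guide for which $\varrho(P)\le\rho$.*

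Our last result is the matching upper bound. It applies to every stochastic denoiser with a local window.

**Theorem 5.** *Let $W$ be stochastic, let $A$ be as in §II, and let $0<\gamma\le2$ and $0<\eta\le1$. Suppose $P$ has range $\ell\ge1$, and $\varrho(P+E)<1$ for every $E$ of range $2\ell$ with $\|E\|_\infty\le\eta$. Then*
$$\|M\|_\infty\le(8/\eta)^{\lceil L/2\ell\rceil},\qquad \|M\|_2\le L\,(8/\eta)^{\lceil L/2\ell\rceil}.$$

Hence, in the settings of Theorems 2 and 3, the worst noise gain of a robustly convergent iteration is $e^{\Theta(L)}$.

## IV. Discussion

*The mechanism.* The guide in Theorem 3 is constant along columns and has period 24. Grouped into blocks of four, one period reads
$$c_5c_5c_5c_0\ \big|\ c_0c_0c_1c_1\ \big|\ c_1^+c_1^-c_2c_2\ \big|\ c_2^+c_2^-c_3c_3\ \big|\ c_3^+c_3^-c_4c_4\ \big|\ c_4^+c_4^-c_5c_5. \tag{2}$$
Here $c_0,\dots,c_5$ are distinct gray levels and $c_k^\pm=c_k\pm\beta\sqrt{\log8}$.

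As $\beta\to0$, NLM averages only within *clusters*, that is, runs of columns with the same subscript. A cluster-constant image with prescribed block means solves a recursion, and this recursion multiplies errors by 3 in every period. In this limit, an error at the start of the pattern grows by a factor of about $10^9$ across half of a $960\times960$ image.

With a symmetric denoiser, such a recursion would force very slow convergence. In (2), the splitting into $c_k^\pm$ makes the row sums of $K$ smaller at the right end of a cluster than at its left end. The inner product that makes $W$ self-adjoint [5] can be rescaled on each cluster separately, so that its weight is constant on every block. The weight then decays geometrically from left to right. The iteration is a contraction in the resulting norm, which hides the growing error.

*Comparison with the known cases.* Suppose $K$ is positive semidefinite and $D$ commutes with $B$. This covers inpainting, and symmetric denoisers with $D=I$. Then $H=W^{1/2}(I-\gamma B)W^{1/2}$ is self-adjoint in the $D$-inner product and has the same eigenvalues as $P$. If $\varrho(P)<1$, then $M=\gamma W^{1/2}(I-H)^{-1}W^{1/2}A^\top$, so
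$$\|M\|_2\le\frac{\gamma\sqrt{\max_i D_{ii}/\min_i D_{ii}}}{1-\varrho(P)}.$$
In these cases a spectral gap does give stability. Theorem 2 shows that no comparable bound holds for deblurring with NLM, even with a positive semidefinite kernel.

*What the argument of [1] provides.* Suppose $\gamma\le W_{ij}$ for all $i$ and all $j\in\Omega_i$. The row computation in [1], together with part (iii) of Theorem 2, gives $\|P\|_\infty\le1-\gamma/3$ and hence $\|M\|_\infty\le3$. So our guides are stable at very small step sizes. The Gershgorin argument proves more than convergence, and this extra conclusion cannot be extended to practical step sizes in general.

By Corollary 4, any sufficient condition that checks each pixel neighborhood separately must reject some convergent guides. Moreover, for deblurring $W$ is primitive and $B$ is stochastic, so the divergent guides are counterexamples to Conjecture 1.1 of [9].

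*Other algorithms.* Every fixed point of PnP-FISTA with step size $\gamma$, or of PnP-ADMM with proximal parameter $\gamma$, satisfies $x=Px+Fy$. These methods therefore have the same noise gain whenever they converge.

*Limitations.* Our guides are synthetic and frozen, and the bandwidth thresholds are not explicit. We make no claim about natural images or adaptive weights. Blurs without an exact spectral zero are not covered.

Some condition on the blur is necessary. If $\|h\|_2^2\ge1/2$, then $\|I-\gamma B\|_\infty\le1$ for $0<\gamma\le2$, so the powers of $P$ cannot grow exponentially. This includes the two-tap blur $(1/2,1/2)$, for which $a_0=z+1$.

## V. Conclusion

For suitable guides and NLM parameters, PnP-ISTA converges robustly, at an asymptotic rate independent of the image size, to a limit with noise gain $e^{\Theta(L)}$. No larger order is compatible with robust convergence. A step-size guarantee for deblurring or superresolution with nonsymmetric denoisers should therefore control a norm as well as the spectral radius. Two questions remain:

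(i) Does Theorem 2 hold for Gaussian blurs whose frequency response is small but never zero?

(ii) Does it hold when the guide is the noisy observation itself?

## VI. Proofs

All our guides are constant along columns. Hence $W=U\otimes W_1$, where $U$ is the vertical moving average with weights proportional to $\Lambda$. On images and data that are constant along columns, $A,B,P,F$ act as one-dimensional operators $A_1,B_1,P_1,F_1$. It suffices to prove the lower bounds for these.

We start from a periodic guide on the line $\mathbb Z$. The line is divided into *cells* of equal width, and the period is a whole number of cells. Write $x^{(m)}$ for the restriction of $x$ to cell $m$. Let $X_\lambda$ be the space with norm
$$\|x\|_{[\lambda]}^2=\sum_m\lambda^{-2m}\|x^{(m)}\|_2^2 .$$

Suppose $P_0$ has finite range and commutes with the shift by one cell. By Fourier series, $I-P_0$ is invertible on $X_\lambda$ unless $x=P_0x$ has a nonzero solution with $x^{(m+1)}=zx^{(m)}$ and $|z|=\lambda$. We call such a $z$ a *multiplier*. The norm of the inverse is the maximum norm of the inverse symbol on that circle, so it is bounded over compact families of such operators.

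The finite guides are obtained by *folding*. Cells $-m_0\le m<m_0$ fill the left half of the image, and cell $-m_0$ may be modified. The right half is the mirror image, built from a second, disjoint set of nonzero gray levels. On the image, $\|\cdot\|_{[\lambda]}$ gives both copies of cell $m$ the weight $\lambda^{-2m}$.

Neighboring cells have comparable weights. By the Schur test, the weighted norm of a matrix of fixed range is therefore at most a constant times its largest entry, uniformly in $L$.

The next lemma transfers instability from an idealized model to NLM.

**Lemma 6.** *Given $1<\tau<\sigma$, $\rho_0<1$ and $C_0$, there is $\delta>0$ with the following property. Fix a periodic guide and the NLM parameters. Suppose that for every $\gamma\in[\epsilon,2-\epsilon]$ there are operators $P_0,F_0$ on the line, and $\bar P_0$ on each large folded image, such that:*

*(a) $P_0$ and $\bar P_0$ have norm at most $\rho_0$, with respect to norms within a factor $C_0$ of $\|\cdot\|_{[\sigma]}$.*

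*(b) $\|(I-P_0)^{-1}\|_{[\tau]}\le C_0$.*

*(c) For some $y$ supported on cell 0, the solutions of $(I-P_0)x=F_0y$ in $X_\sigma$ and in $X_\tau$ differ on cell 0 by a unit vector. The norms of $y$ and of the two solutions are at most $C_0$.*

*(d) $P_1-P_0$ and $F_1-F_0$ have norm at most $\delta$ for both weights $\tau,\sigma$, and $\|P-\bar P_0\|_{[\sigma]}\le\delta$.*

*Then the large folded guides satisfy (i) and (ii) of Theorem 2. For each such $\gamma$, the periodic guide has $\varrho(P)>1$ whenever $L$ is a large multiple of its period.*

*Proof.* By Neumann series, we can choose $\delta$ so that three things hold. First, $P_1$ and $P$ have norm at most $\rho_1=(1+\rho_0)/2$ in the norms of (a). Second, $\|(I-P_1)^{-1}\|_{[\tau]}\le2C_0$. Third, the solutions $x\in X_\sigma$ and $x'\in X_\tau$ of $(I-P_1)x=F_1y$ differ on cell 0 by at least $1/2$ in norm.

From now on, constants may depend on the NLM parameters but not on $L$ or $\gamma$. The Schur test gives (i) with $\rho=(1+\rho_1)/2$ and a small $\eta$.

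Choose $J\ge1$ so that every row of $P_1$ and $F_1$, including its dependence on the guide, involves only cells within distance $J$. For $n\ge2J$, let $\tilde x$ equal $x$ on the cells $m\le n$ and zero elsewhere. Since $\tau<\sigma$, we have $\tilde x\in X_\tau$. The residual $(I-P_1)\tilde x-F_1y$ is supported within $J$ cells of $n$, and depends only on the cells $n-2J,\dots,n$ of $x$. Inverting $I-P_1$ in $X_\tau$ gives
$$\tfrac12\le\|\tilde x-x'\|_{[\tau]}\le C\tau^{-n}\Big(\sum_{0\le m\le n}\|x^{(m)}\|_2^2\Big)^{1/2}. \tag{3}$$

Let $x_t=\sum_{j<t}P_1^jF_1y$, so that $\|x-x_t\|_{[\sigma]}\le C\rho_1^t$. Fix $0<c_1<1$ with $\sigma^{c_1}\rho_1\le1$, and put $n=\lfloor c_1t\rfloor$. On cells $0,\dots,n$, the vectors $x_t$ and $x$ differ by at most $C$. By (3), for large $t$ the Euclidean norm of $x_t$ on these cells is at least $c\tau^{c_1t}$.

The vector $x_t$ is supported on the cells $|m|\le Jt$. For $t=\lfloor m_0/J\rfloor-3$, it is therefore also the $t$-th iterate for the folded guide, started from zero. That iteration contracts as well, so its limit differs from $x_t$ by at most $C$ on cells $0,\dots,n$. Since $t$ grows linearly with $L$, this proves $\|M\|_2\ge e^{cL}$. The bound on the powers follows from $\|x_t\|_2\le Ct\max_{j<t}\|P_1^j\|_2$.

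Finally, let $\hat P(z)$, $|z|=1$, be the matrix symbol of $P_1$ with respect to the period of the guide. If $\varrho(\hat P(z))\le1$ for all such $z$, Schur triangularization shows that $\|P_1^t\|_2$ grows at most polynomially on the line. This contradicts the growth of $x_t$. Hence $\varrho(\hat P(z))>1$ on an open arc. For large $n'$, the arc contains an $n'$-th root of unity $z$. The eigenvalues of $\hat P(z)$ are then eigenvalues of $P$ on an image with $n'$ periods. ∎

<u>*Proof of Theorem 3.*</u> Take (2) as the cell, with levels in $(0,1)$. In the folded guide, set the whole first block to $c_0$. Number the blocks and clusters so that cluster $k$ lies in blocks $k$ and $k+1$.

A cluster has at most six columns, and different clusters with the same subscript are at least 20 columns apart. Let $W_0$ be the denoiser obtained by deleting all kernel entries between different clusters. Use it in place of $W_1$ to define $P_0,F_0,\bar P_0$. As $\beta\to0$, $W_1\to W_0$ entrywise and uniformly in $L$. This gives (d) for small $\beta$.

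*Condition (a).* The kernel row sums are constant on clusters 0 and 5. On each cluster $k=1,\dots,4$, they equal $9/4$ in block $k$ and $5/4+8^{-4}$ in block $k+1$. Give block $k$ a weight $w_k$, with $w_{k+1}/w_k$ equal to the ratio of these row sums. Over one cell the weight is multiplied by
$$\theta=\Big(\frac{5/4+8^{-4}}{9/4}\Big)^4<\frac19 .$$
Put $\sigma=\theta^{-1/2}>3$. The weighted norm $\|\cdot\|_w$ is equivalent to $\|\cdot\|_{[\sigma]}$. In this norm, $W_0$ is a self-adjoint contraction and $B$ is an orthogonal projection.

Let $x$ be cluster-constant, with values $\xi_k$. Solving for $\xi_k$ block by block gives $\xi_{k+6}=3\xi_k$ plus a bounded linear combination of six block means. On the folded image, the first block mean determines the first $\xi_k$. Since $3<\sigma$, it follows that
$$\|x\|_w\le C\|B_1x\|_w\qquad\text{for cluster-constant }x. \tag{4}$$

Now suppose $\|x\|_w=1$ and $\|\bar P_0x\|_w\ge1-\vartheta$. Put $x'=x-\gamma Bx$. Then $\|x'\|_w^2=1-\gamma(2-\gamma)\|Bx\|_w^2$, so $Bx$ and $Bx'$ are $O(\sqrt\vartheta)$.

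Each of the commuting contractions $I\otimes W_0$ and $U\otimes I$ nearly preserves the norm of $x'$. The first has a spectral gap on each cluster, so $x'$ is within $O(\sqrt\vartheta)$ of a cluster-constant image. The second has a symbol satisfying $1-\hat U(\phi)^2\ge c|1-e^{i\phi}|^2$. So $x'$ is within $O(\sqrt\vartheta)$ of its vertical shift, and hence of its vertical block average.

Consequently $(I\otimes B_1)x'=O(\sqrt\vartheta)$, and (4) gives $\|x'\|_w=O(\sqrt\vartheta)$. This is impossible for small $\vartheta$, uniformly in $L$ and $\gamma$. The same argument without $U$ applies on the line.

*Conditions (b) and (c).* Let $x=P_0x$, and let $e_k$ be the value of $B_1x$ on block $k$. Sum the equation $(I-W_0)x=-\gamma W_0B_1x$ over cluster $k$ with the weights $w$. This gives
$$w_kb_ke_k+w_{k+1}b_k'e_{k+1}=0,$$
where $b_k$ and $b_k'$ count the columns of the cluster in its two blocks. Over one cell, $\prod b_k=32$ and $\prod b_k'=96$. Hence $e_{k+6}=e_k/(3\theta)$.

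If $e=0$, then $x$ is cluster-constant and $\xi_{k+6}=3\xi_k$. So the only possible multipliers are $3$ and $1/(3\theta)>3$, and (b) holds with $\tau=2$.

Let $x^\circ$ be the cluster-constant solution with zero block means and unit norm on cell 0. Let $x$ equal $x^\circ$ on the clusters $k\ge0$ and zero elsewhere. Then $y=A_1x$ is supported on block 0. Both $x\in X_\sigma$ and $x-x^\circ\in X_\tau$ solve $(I-P_0)x=F_0y$, which is (c).

Lemma 6 now gives (i) and (ii). For (iii), note that $B$ has range 3. Only six of the 21 rows of a window can send mass outside it vertically, and the mass sent outside horizontally tends to zero with $\beta$. Since $6/21<1/3$, the proof is complete. ∎

For deblurring we replace each block by a wide band of periodic texture. The next two lemmas show that such a band can amplify a value at almost no cost in the data term. Let $Z$ be the shift, $(Zx)_j=x_{j+1}$, and let $V=\{x\in\mathbb R^{\mathbb Z}:a_0(Z)x=0\}$. This space has dimension $r$.

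**Lemma 7.** *Under Assumption 1, for every $d\ge1$ there are a set $S$ of $r$ integers and a further integer $v$, all at mutual distance at least $d$, with the following property. Restriction to $S$ is a bijection from $V$ to $\mathbb R^S$, and the element $\psi\in V$ equal to 1 on $S$ satisfies $|\psi_v|>1$.*

*Proof.* Let $\pi_j\in V^*$ be evaluation at $j$. Any $r$ consecutive $\pi_j$ form a basis. We can therefore choose $S=\{j_1<\dots<j_r\}$ greedily, with gaps at least $d$, so that the $\pi_{j_i}$ form a basis.

Suppose the lemma is false. For $j\ge j_r+d$, write $\pi_j=\sum_i\lambda_i\pi_{j_i}$, and put $\vartheta=1-\psi_j=1-\sum_i\lambda_i$. Then $0\le\vartheta\le2$.

If $\lambda_i\ne0$, we may exchange $j_i$ and $j$. The interpolant for the new set has the value $1+\vartheta/\lambda_i$ at $j_i$, and this must lie in $[-1,1]$. So if $\vartheta>0$, every nonzero $\lambda_i$ is at most $-\vartheta/2$. Two nonzero coefficients would give $1-\vartheta\le-\vartheta$. Hence there is exactly one, and $1-\vartheta\le-\vartheta/2$ forces it to be $-1$. Thus, for every large $j$, either $\psi_j=1$ or $\pi_j=-\pi_{j_i}$ for some $i$.

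Since $a_0(1)\ne0$, the sequence $\psi$ is not eventually 1, so the second case occurs. By shift invariance, there is $n\ge1$ with $\pi_{j+n}=-\pi_j$ for all $j$. Then $\psi_j$ and $\psi_{j+n}$ cannot both be 1. Hence $\pi_j$ is one of the functionals $\pm\pi_{j_i}$ for every large $j$.

Among $r+1$ consecutive such functionals, two agree up to sign. By independence, they are the first and the last. Therefore $a_0=z^r\pm1$. This contradicts either $a_0(1)\ne0$ or Assumption 1. ∎

Fix $S,v,\psi$ from Lemma 7 with $d=2p+2$, translated so that all the sites are at least $2p+1$. Let $B_N$ be the $N\times N$ circulant with symbol $|a|^2$. For large primes $N$, no $N$-th root of unity is a zero of $a$, so $0\prec B_N\preceq I$. By completing the square,
$$\min\{x^\top B_Nx:\ x|_S=\xi,\ x_v=\zeta\}=\alpha\xi^2+(\zeta-g\xi)^2/\omega \tag{5}$$
for some $g\in\mathbb R$ and $\alpha,\omega>0$. The minimizer is characterized by $B_Nx$ vanishing outside $S\cup\{v\}$. Put $e^{\rm in}=\sum_{j\in S}(B_Nx)_j$ and $e^{\rm out}=-(B_Nx)_v$. Differentiating (5) gives
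$$\zeta=g\xi-\omega e^{\rm out},\qquad e^{\rm in}=\alpha\xi+ge^{\rm out}. \tag{6}$$

**Lemma 8.** *As $N\to\infty$ through the primes, $\alpha\to0$, $g\to\psi_v$, and $\omega$ stays bounded.*

*Proof.* The quotient $a/a_0$ has no zeros on the unit circle. Hence $x^\top B_Nx$ is comparable to $\|a_0(Z)x\|_2^2$, uniformly in $N$.

Test (5) with $x_j=\varphi(j/N)\psi_j$, where $\varphi$ is smooth, equals 1 near 0, and is supported in $(-1/3,1/3)$. The sequence $\psi$ is a combination of terms $j^k\lambda^j$, where $\lambda$ is a root of $a_0$ of multiplicity $k'>k$. Applying $(Z-\lambda)^{k'}$ to $\varphi(j/N)j^k\lambda^j$ gives entries of size $O(N^{k-k'})=O(1/N)$. Thus $\alpha=O(1/N)$.

Next write $\pi_v=\sum_i\lambda_i\pi_{j_i}$, so that $\sum_i\lambda_i=\psi_v$. The polynomial $z^v-\sum_i\lambda_iz^{j_i}$ annihilates $V$, so it is divisible by $a_0$. Consequently,
$$(\zeta-\psi_v\xi)^2\le C\big(\alpha\xi^2+(\zeta-g\xi)^2/\omega\big).$$
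Taking $\xi=0$ gives $\omega\le C$. Taking $(\xi,\zeta)=(1,g)$ gives $(g-\psi_v)^2\le C\alpha$. ∎

<u>*Proof of Theorem 2.*</u> We choose $\nu,N,T,R,\beta$ in this order. First fix an integer $\nu$ so large that
$$\theta=\frac{r+1}{\nu+r/\nu}<\psi_v^{-4}.$$
Put $\sigma=\theta^{-1/2}$ and $\tau=|\psi_v|$. Then $1<\tau<\psi_v^2<\sigma$.

*The model.* Divide the line into bands, where band $k$ consists of $n_k$ periods of length $N$. For even $k$, let $n_k=T$ and $\kappa_k=1$. For odd $k$, let $n_k=\nu T$ and $\kappa_k=1/\nu$. Cell $m$ consists of bands $2m$ and $2m+1$, and has width $\Delta=(\nu+1)TN$.

The *type* of a column is its band together with its phase modulo $N$. Let $\Pi$ average over each type. *Link* $k$ consists of the columns of phase $v$ in band $k$ and the columns with phase in $S$ in band $k+1$.

Define a kernel $K_0$ as follows. It equals 1 between columns of the same type or on the same side of a link. It equals $\kappa_k$ across link $k$, and is zero otherwise. Let $W_0$ be its row normalization. The row sums on the two sides of link $k$ are
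$$d_k=n_k+\kappa_krn_{k+1},\qquad d_k'=\kappa_kn_k+rn_{k+1}.$$

Let $A_0$ perform the convolution with $a$ circularly within each band. Put
$$B_0=A_0^\top A_0,\qquad P_0=W_0(I-\gamma B_0),\qquad F_0=\gamma W_0A_0^\top.$$
On the folded image, make the same construction with no links across the two junctions, and let $\bar P_0=U\otimes P_0$.

We have $W_0=\Pi W_0\Pi$, and $\Pi$ commutes with $A_0$. On type-constant vectors, $B_0$ acts as $B_N$ in each band. Changing $T$ only rescales the norm of these vectors. The bounds in (a)–(c) below are therefore independent of $T$.

*Condition (a).* The ratio $d_k'/d_k$ is 1 for a link inside a cell, and $\theta=\sigma^{-2}$ for a link between cells. Hence $W_0$ is self-adjoint in $X_\sigma$. Being stochastic, it has norm at most 1 there. Therefore
$$\|P_0\|_{[\sigma]}\le\|I-\gamma B_N\|_2\le1-\epsilon\lambda_{\min}(B_N)=:\rho_0,$$
and likewise for $\bar P_0$.

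*Condition (b).* A solution of $x=P_0x$ is type-constant, so we regard its restriction $x_k$ to band $k$ as a vector of length $N$. Outside the links, the equation says that $B_Nx_k=0$. On $S$, the vector $x_k$ has a constant value $\xi_k$. So $x_k$ is the minimizer in (5) with $\zeta_k=x_k(v)$, and (6) applies.

The remaining equations, on the two sides of link $k$, are
$$\kappa_krn_{k+1}(\zeta_k-\xi_{k+1})=\gamma\big(n_ke_k^{\rm out}-\kappa_kn_{k+1}e^{\rm in}_{k+1}\big),$$
$$\kappa_kn_k(\xi_{k+1}-\zeta_k)=\gamma\big(\kappa_kn_ke_k^{\rm out}-n_{k+1}e^{\rm in}_{k+1}\big).$$
Eliminating the left sides gives $e_k^{\rm out}=\theta_ke^{\rm in}_{k+1}$, where $\theta_k=n_{k+1}d_k'/(n_kd_k)$. Note that $\theta_0\theta_1=\theta$. Together with (6), the equations are thus equivalent to
$$e^{\rm in}_{k+1}=\frac{e^{\rm in}_k-\alpha\xi_k}{g\theta_k},\qquad \xi_{k+1}=g\xi_k-\Big(\omega\theta_k+\frac{\gamma n_{k+1}}{\kappa_kn_k}-\gamma\theta_k\Big)e^{\rm in}_{k+1}. \tag{7}$$

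Consider the $2\times2$ matrix that advances $(\xi_k,e_k^{\rm in})$ by one cell. By Lemma 8, its entries are bounded. It is within $O(\alpha)$ of a triangular matrix with diagonal entries $g^2$ and $\sigma^2/g^2$, and $g\to\psi_v$.

We can therefore fix a large prime $N>4s$ so that, for all $\gamma\in[\epsilon,2-\epsilon]$, its eigenvalues satisfy
$$\tau<|\mu_1|<\sigma<|\mu_2|.$$
These eigenvalues are the multipliers, so (b) holds.

*Condition (c).* Let $x^\circ$ be the real solution with multiplier $\mu_1$ and unit norm on cell 0. Let $x$ equal $x^\circ$ on the bands $k\ge1$ and at phase $v$ of band 0, and let it vanish elsewhere.

The circulant of $a$ is invertible. We can thus choose a type-constant $y$ on band 0 such that, on this band, $B_0x-A_0^\top y$ equals $B_0x^\circ$ at phase $v$ and vanishes at all other phases. Its norm is at most $2\lambda_{\min}(B_N)^{-1/2}$.

The equation $x=W_0\big(x-\gamma(B_0x-A_0^\top y)\big)$ then holds everywhere. On link 0 and the later bands, it is the equation satisfied by $x^\circ$. At the remaining columns, both sides vanish. Moreover, $x\in X_\sigma$ because $|\mu_1|<\sigma$, and $x-x^\circ\in X_\tau$ because $|\mu_1|>\tau$. Their norms are bounded by (a) and (b). This proves (c), and Lemma 6 supplies a value of $\delta$ that does not depend on $T$.

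*The guide.* Fill band $k$ with $n_k$ copies of a word of $N$ gray levels, defined as follows.

1. Every word starts and ends with $p$ zeros.
2. Link $k$ has its own string of $2p+1$ levels. This string is centered at $v$ in word $k$, and at each site of $S$ in word $k+1$.
3. Every other position of every word has its own *private* level.

The nonzero levels are distinct numbers in $(0,1/2]$. We repeat them periodically, after so many cells that no window meets both a type or link and its repetition. Their number depends on $R$, but not on $\beta$ or $L$. Finally, for odd $k$, we raise the central entry of the copies of string $k$ in word $k+1$ by $\beta\sqrt{(\log\nu)/(2p+1)}$.

Because of the zeros, the patch of a column depends only on its type, even at the ends of a band. The runs of zeros have length $2p$, and they and the strings are separated by private levels (for $N$ large). So every patch that is not centered on a string contains a private level, whose position identifies the type.

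It follows that the Gaussian factor of the kernel equals $K_0$ exactly wherever $K_0>0$. For all other pairs in a window, it tends to zero uniformly as $\beta\to0$.

*Condition (d).* The norms of $W_0$, $A_0$, $B_0$, $A_1$ and $B_1$ are at most $\sigma$ for both weights. There are three errors to control.

First, $B_1-B_0$ and $A_1^\top-A_0^\top$ have nonzero rows only within $2s$ of the ends of a band. Each type has at least $T$ columns, and at most one of them is such a row. After multiplication by $W_0=W_0\Pi$, these differences therefore have norm $O(T^{-1/2})$.

Second, columns with $K_0>0$ are less than $\Delta$ apart, so their window factor lies in $[1-\Delta/R,1]$. For $R\ge2\Delta$, the limit of $W_1$ as $\beta\to0$ thus differs from $W_0$ entrywise by at most $(2\Delta/R)W_0$. For fixed $R$, the Schur test shows that $W_1$ approaches this limit in the weighted norms, uniformly in $L$.

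Third, write $B=\sum_{|i|\le2s}Z^i\otimes B^{[i]}$, where the $B^{[i]}$ are nonnegative convolutions that sum to $B_1$. Since $\|UZ^i-U\|_2=O(|i|/R)$, we get $\|P-U\otimes P_1\|_{[\sigma]}=O(1/R)$.

So (d) holds if we take $T$ large, then any large $R$, and then any small $\beta$. Lemma 6 gives (i) and (ii).

For (iii), the sum $\sum_{j\notin\Omega_i}Q_{ij}$ is at most the weight that row $i$ of $W$ puts within $2s$ of the edge of $\Omega_i$. The vertical part of this weight is $O(1/R)$. When $R>\Delta+2s$, the horizontal part tends to zero with $\beta$. This proves (iii). ∎

<u>*Proof of Corollary 4.*</u> Take $L_0$ to be a multiple of the period of the guide. By Lemma 6, the periodic guide has $\varrho(P)>1$ for large $L$. The folded guide agrees with it on half of the image, apart from at most one cell. Translating the folded guide by a multiple of the period leaves $\varrho(P)$ unchanged. For large $L$, some such translate agrees with the periodic guide on the given $L/4$ columns. ∎

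<u>*Proof of Theorem 5.*</u> We turn an approximate null vector into an exact one by perturbing each row separately, as Oettli and Prager do [14]. The additional step is to modify the vector first, so that a local perturbation suffices.

Let $H=I-P$, so that $\|H\|_\infty\le4$. Put $\vartheta=\eta/8$ and $n_*=\lceil L/2\ell\rceil$. Suppose that some $x$ satisfies $\|x\|_\infty=|x_o|=1$ at a pixel $o$, and $\|Hx\|_\infty\le4\vartheta^{n_*}$.

For each pixel $j$, let $n(j)=\lceil\operatorname{dist}(j,o)/\ell\rceil\le n_*$. Define $w_o=0$, and $w_j=\pm\vartheta^{n(j)}$ for $j\ne o$, with the sign of $x_j$ (either sign if $x_j=0$). Then $x'=x+w$ satisfies $|x'_j|\ge\vartheta^{n(j)}$ for all $j$.

Fix a row $i$, and put $k=\max(n(i)-1,1)\le n_*$. Every $w_j$ within distance $\ell$ of $i$ has modulus at most $\vartheta^k$. Hence $|(Hx')_i|\le8\vartheta^k$. Moving from $i$ towards $o$, we find a pixel $j(i)$ within distance $2\ell$ of $i$ such that $n(j(i))=k-1$. Therefore
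$$|(Hx')_i|\le8\vartheta\,|x'_{j(i)}|=\eta\,|x'_{j(i)}|.$$

Let row $i$ of $E$ have the single entry $E_{i,j(i)}=(Hx')_i/x'_{j(i)}$. Then $E$ has range $2\ell$, $\|E\|_\infty\le\eta$, and $(P+E)x'=x'$. This contradicts $\varrho(P+E)<1$.

Hence $\|H^{-1}\|_\infty\le\frac14\vartheta^{-n_*}$. Since $\|F\|_\infty\le2$, the first bound follows. The second follows because $M$ has $L^2$ rows. ∎
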